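# Beating the Oracle in Quantile-based Ordinal Optimization: A Smoothness Threshold at One Half

Claude

*Autonomous unpublished manuscript*

A fixed simulation budget is to be divided among $k$ systems with unknown distributions in order to select the one with the largest quantile. The usual benchmark is the rate at which the probability of false selection decays when an oracle who knows the distributions chooses the best static allocation. Existing algorithms approach the oracle's sampling proportions, which does not ensure that they approach its rate. We determine when the rate itself can be attained in a nonparametric model whose log-densities have Hölder smoothness $\beta$ around the quantiles. If $\beta>1/2$, one adaptive algorithm has a strictly larger rate than the oracle at every configuration whose top gap $\delta$ is at most a small fixed fraction of the other gaps. If $\beta<1/2$, no algorithm even matches the oracle on these configurations. At $\beta=1/2$ the answer depends on the Hölder constant. The optimal relative margin is a gain of order $\delta^{1/\beta}$ above the threshold and a loss of order $\delta^{4\beta}$ below it.

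*Key words:* Quantile, ordinal optimization, fixed budget, large deviations theory, nonparametric likelihood

## 1. Introduction

Many decisions turn on a quantile of performance, such as the value-at-risk of a portfolio or a high percentile of waiting time. When the alternatives can only be simulated, the decision maker must divide a budget of $T$ observations among them and then name a winner. We study how small the probability of naming the wrong one can be made when no parametric form is available for the distributions.

Under fixed sampling proportions and selection by sample quantiles, this probability decays exponentially in $T$. The largest such rate, $\rho^*$, requires proportions that depend on the unknown distributions, and we call it the *oracle rate*. Shin et al. (2022) show that when the gap $\delta$ between the two largest quantiles is small, nearly optimal proportions are determined by the quantiles and the densities there. Their Quantile Divergence (QD) algorithm learns these proportions as it samples.

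That guarantee describes typical sample paths. False selections occur on atypical ones, where the density estimates, and hence the allocation, may also be wrong. It is therefore left open whether any implementable algorithm has an error probability that decays at rate $\rho^*$. Recent results for means, reviewed in §2, suggest that none does.

We show that for quantiles the answer is decided by smoothness. Our contributions are as follows.

(i) We propose a smoothed version of QD. If the log-densities have Hölder smoothness $\beta>1/2$, its probability of false selection decays at rate at least $(1+c\delta^{1/\beta})\rho^*$. This holds for any number of systems and arbitrary tails, whenever $\delta$ is at most a small constant times the other gaps.

(ii) We prove that for $\beta<1/2$ no algorithm attains $\rho^*$ in this regime. On both sides of the threshold we find the optimal order of the gain or loss, and the proposed algorithm achieves it.

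(iii) We show that the condition on the gaps and the knowledge of a smoothness bound are both needed. With two systems, it is also necessary to give up selection by sample quantiles.

In §2 we review related work, and in §3 we set up the problem. The algorithm and the main results are in §4, and §5 concludes. Appendix A states the results in (iii), and Appendix B contains all proofs.

## 2. Literature Review

*Quantile-based Selection Procedures.* Glynn and Juneja (2004) introduced the large deviations approach to static allocation. Pasupathy et al. (2010) and Shin et al. (2022) developed it for quantiles, and our sampling rule is modeled on the adaptive QD algorithm of the latter paper. Zhang and Ong (2021) give exponential error bounds for fixed-budget elimination, and Howard and Ramdas (2022) treat fixed confidence. None of these papers shows that an adaptive algorithm attains $\rho^*$.

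*Attainability of the Oracle Rate for Means.* Wu and Zhou (2018) and Li and Wan (2026) show that algorithms which learn a rate-optimal or nearly rate-optimal allocation can have subexponential error. Degenne (2023) proves that the oracle rate is unattainable for two Bernoulli systems, and Goldberger (2026) does so for three or more systems in one-parameter exponential families. Kato (2023) studies matching the oracle to first order in a vanishing gap. Our question is whether it can be matched at a fixed positive gap, which depends on the next order. Our converse uses an idea of Wang et al. (2024): good performance near a tie determines the allocation there, and that allocation limits performance elsewhere. The use of batches to reduce adaptive sampling to a deterministic problem follows Komiyama et al. (2022).

*Smoothed Quantile Estimation.* Reiss (1980) and Falk (1984) show that smoothing improves on the sample quantile at second order. Shin et al. (2022) suggest in closing that other quantile estimators may lead to better algorithms. We use maximum likelihood over a convex set of log-densities. The large deviations optimality of maximum likelihood in such families goes back to Kester and Kallenberg (1986), and Lemma B.1 rests on their idea.

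## 3. Formulation

### 3.1. Model Primitives

Fix $k\ge2$ and $p\in(0,1)$. System $j$ produces independent observations with distribution function $F_j$ and $p$th quantile $\xi_j$. Units are chosen so that all quantiles lie in $(1/4,3/4)$.

Smoothness is imposed only on the window $[0,1]$. We record observations outside it as $\pm\infty$, so that each law has a density $f$ on $\mathcal X=\{-\infty\}\cup[0,1]\cup\{+\infty\}$ with respect to Lebesgue measure plus two unit atoms. The shapes of the two tails are unrestricted.

For $\beta>0$ let $r=\lceil\beta\rceil-1$. Let $\|\phi\|_\beta$ be the largest of $\sup|\phi'|,\dots,\sup|\phi^{(r)}|$ and the $(\beta-r)$-Hölder constant of $\phi^{(r)}$, all taken on $[0,1]$. For $\beta\le1$ this is the usual Hölder constant. Given $L>0$ and $M$, the class $\mathcal P$ consists of the laws satisfying

**(P1)** $\|\log f\|_\beta\le L$;

**(P2)** $\sup_{\mathcal X}\log f-\inf_{\mathcal X}\log f\le M$.

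Hence $\underline f\le f\le K\underline f$, where $\underline f=e^{-M}/3$ and $K=e^{2M}$. Normal and Student $t$ laws belong to $\mathcal P$ for every $\beta$, with suitable $L$ and $M$.

A law is *interior* if (P1) and (P2) are strict. It is *regular* if $\|\log f\|_{\max(\beta,1)}\le L/2$ and (P2) holds with $M-1$. Put $\sigma=\min(p,1-p)/2$ and assume $M\ge1+\log(1/\sigma)$. Then, for each $y\in[0,1]$, the law $H_y$ with constant density $\sigma$ on $[0,1]$ and $p$th quantile $y$ is regular.

Let $\mathscr F$ be the set of configurations $\mathbf F\in\mathcal P^k$ with quantiles in $(1/4,3/4)$ and a unique best system. A configuration is regular if all its laws are. For the analysis we label the systems so that $\xi_1>\xi_2\ge\dots\ge\xi_k$, and define

$$\delta=\xi_1-\xi_2,\qquad a=\min_{2\le j<k}(\xi_j-\xi_{j+1}),$$

with $a=1$ if $k=2$.

### 3.2. Large Deviations Preliminaries

Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version, and let $I_j(x)=\mathrm{kl}(p,F_j(x))$. With static proportions $\boldsymbol\alpha$ and selection by sample quantiles, the probability of false selection decays at rate

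$$\rho(\boldsymbol\alpha)=\min_{j\ne1}\inf_x\{\alpha_1I_1(x)+\alpha_jI_j(x)\}$$

(Shin et al. 2022, Proposition 2). The oracle rate is $\rho^*(\mathbf F)=\sup_{\boldsymbol\alpha}\rho(\boldsymbol\alpha)$, where $\boldsymbol\alpha$ ranges over positive probability vectors.

### 3.3. Problem Formulation

An algorithm $\pi$ specifies, for each budget $T$, a non-anticipating sampling rule and a final selection. It may randomize, use the uncensored observations, and know $\mathcal P$. With $\mathrm{FS}_T$ denoting false selection, its error exponent is

$$\mathcal E^\pi(\mathbf F)=\liminf_{T\to\infty}-\frac1T\log\mathsf P_{\mathbf F}(\mathrm{FS}_T).$$

**Definition 1 (Attainment).** An algorithm *attains the oracle rate* if, for some $c_0>0$, it has $\mathcal E^\pi(\mathbf F)\ge\rho^*(\mathbf F)$ for every $\mathbf F\in\mathscr F$ with $\delta\le c_0a$.

**Definition 2 (Efficiency).** An algorithm is *efficient* if $\liminf\mathcal E^\pi/\rho^*\ge1$ along every sequence in $\mathscr F$ on which $\delta\to0$ and $a$ stays bounded away from zero.

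Efficiency is the near-optimality property of QD, restated for the actual error probability. Attainment implies efficiency.

## 4. Proposed Algorithm and Main Theoretical Results

### 4.1. The Threshold

**Theorem 1 (Attainability of the oracle rate).** *For every $k\ge2$, some algorithm attains the oracle rate if $\beta>1/2$, and none does if $\beta<1/2$. For $\beta=1/2$ there are constants $0<L_0<L_1<\infty$, depending only on $k,p,M$, such that the oracle rate is attainable if $L\le L_0$ and unattainable if $L\ge L_1$.*

The threshold comes from two competing effects. The most likely way for a sample quantile to move by $\delta$ is for the data to imitate a density with a jump of size about $\delta$. This has divergence of order $\delta^2$. A smoothed estimator spreads the jump over a width $\delta^{1/\beta}$, which raises the cost of misleading it by a fraction of order $\delta^{1/\beta}$.

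On the other hand, the allocation depends on a density at a point. A bump of height $\epsilon$ and width $\epsilon^{1/\beta}$ in the data costs $\epsilon^{2+1/\beta}$, and the misallocation it causes lowers the rate by $\epsilon^2\delta^2$. The most damaging bump has $\epsilon\approx\delta^{2\beta}$ and removes a fraction of order $\delta^{4\beta}$. The gain exceeds the loss when $1/\beta<4\beta$.

### 4.2. The Smoothed Quantile Divergence Algorithm

The algorithm, which we call SQD, takes $B=\lfloor T/m\rfloor$ batches of size $m=\lceil T^{2/3}\rceil$. Put $\tau=1/B$. Batch $i$ comes from a single system $j_i$ and is summarized by its maximum likelihood estimate $Q_i$ over $\mathcal P$, a law on $\mathcal X$ with density $q_i$.

After $n$ batches, let $\alpha_{jn}$ be $\tau$ times the number of batches from system $j$. Let $G_{jn}$, with density $g_{jn}$, be the average of their estimates. For a law $G$, let $\xi(G)$ be the minimizer of $|G(x)-p|$ over $[0,1]$, and put $\hat\xi_{jn}=\xi(G_{jn})$. Ties are broken by any fixed rule.

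---

**ALGORITHM 1: SQD($\gamma$), with $0<\gamma\le1$**

Take one batch from each system and set $n=k$.

**while** $n<B$:

1. Let $b$ and $b'$ be the systems with the largest and second largest $\hat\xi_{jn}$.
2. *Check step.* If some $j\notin\{b,b'\}$ satisfies
$$\alpha_{jn}(\hat\xi_{bn}-\hat\xi_{jn})^2<\gamma\min(\alpha_{bn},\alpha_{b'n})(\hat\xi_{bn}-\hat\xi_{b'n})^2,\tag{1}$$
take a batch from one such $j$.
3. *Balance step.* Otherwise let
$$x_n=\xi\!\left(\frac{\alpha_{bn}G_{bn}+\alpha_{b'n}G_{b'n}}{\alpha_{bn}+\alpha_{b'n}}\right),$$
and take a batch from the $j\in\{b,b'\}$ with the smaller $\alpha_{jn}g_{jn}(x_n)$.
4. Set $n=n+1$.

**Return:** the system with the largest $\hat\xi_{jB}$ among those with $\alpha_{jB}\ge1/(2kK)$.

---

**Theorem 2 (Performance of SQD).** *There are positive constants $\gamma,c_0,c,C$, depending only on $k,p,\beta,L,M$, for which SQD($\gamma$) is efficient and has the following properties.*

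*(a) Let $\beta>1/2$, or $\beta=1/2$ and $L\le L_0(k,p,M)$. For every $T$ and every $\mathbf F\in\mathscr F$ with $\delta\le c_0a$,*

$$\mathsf P_{\mathbf F}(\mathrm{FS}_T)\le\exp\left\{-T(1+c\delta^{1/\beta})\rho^*(\mathbf F)+CT^{7/9}\right\}.$$

*(b) Let $\beta\le1/2$. For every regular $\mathbf F\in\mathscr F$ with $\delta\le c_0a$, the exponent is at least $(1-C\delta^{4\beta})\rho^*(\mathbf F)$.*

### 4.3. Limits for All Algorithms

**Theorem 3 (Matching upper bounds).** *Fix $a_0>0$. There are $\delta_0,c,C>0$ such that the following hold for every efficient algorithm $\pi$ and every regular $\mathbf F\in\mathscr F$ with $a\ge a_0$ and $\delta\le\delta_0$.*

*(a) If $\beta\ge1/2$, then $\mathcal E^\pi(\mathbf F)\le(1+C\delta^{1/\beta})\rho^*(\mathbf F)$.*

*(b) If $\beta<1/2$, or $\beta=1/2$ and $L\ge L_1(k,p,M,a_0)$, then $\mathcal E^\pi(\mathbf F)\le(1-c\delta^{4\beta})\rho^*(\mathbf F)$.*

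**Remark 1 (Source of the loss).** Part (b) applies even when the true densities are constant on the window. The loss arises because an efficient algorithm must respond to rough densities that the data can imitate.

**Remark 2 (The benchmark).** The oracle of Shin et al. (2022) knows the best allocation but selects by sample quantiles. Theorem 1 says that above the threshold, smoothing is worth more than that knowledge. We do not claim that SQD beats an oracle that also smooths.

## 5. Concluding Remarks

When one competitor is much closer to the best system than the remaining systems are to each other, the oracle rate is attainable if the log-densities are more than one-half Hölder smooth, and unattainable if they are less. Continuously differentiable densities, the setting in which QD was analyzed, fall on the favorable side once bounds on them are known.

The margin over the oracle is of second order in the gap. We have not optimized the constants or tested SQD numerically. The critical Hölder constant at $\beta=1/2$ and the case of discrete distributions remain open.

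## Appendix A: Additional Theoretical Results

**Proposition A.1 (Necessity of the conditions).**

*(a) Let $k\ge3$. Every efficient algorithm has $\mathcal E^\pi(\mathbf F)\le C(a/\delta)^2\rho^*(\mathbf F)$ at every regular $\mathbf F\in\mathscr F$ with $a$ sufficiently small.*

*(b) For fixed $\beta$ and $M$, no algorithm is efficient for all $L$.*

*(c) Let $k=2$. Suppose $\mathsf P(\mathrm{FS}_T)\to0$ under $\pi$ for all pairs of distributions whose $p$th quantiles are unique and distinct. Then $\pi$ does not attain the oracle rate, for any $\beta$ and $L$.*

Part (a) shows that the condition $\delta\le c_0a$ is sharp up to the constant. Its case $a=0$ parallels the result of Li and Wan (2026) on tied inferior means. Part (c) covers every algorithm whose sample sizes tend to infinity and which selects by sample quantiles.

## Appendix B: Proofs

Section B.1 proves the main results and §B.2 the auxiliary lemmas. Put $\beta_*=\min(\beta,1/2)$, and $D=\xi_2-\xi_3$ when $k\ge3$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k,p,M,\beta$ and $\max(L,1)$, and may change between lines. How small $\delta$ or $c_0$ must be may also depend on $L$.

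### B.1. Proofs for Main Results

The proof of Theorem 2 uses three lemmas.

**Lemma B.1 (Deviations of a batch estimate).** *If $Q$ is computed from $m$ independent observations of $F\in\mathcal P$, then $\mathsf E\,e^{m\mathrm{KL}(Q,F)}\le\exp(Cm^{1/(1+\beta)})$.*

Let $x^*\in(\xi_2,\xi_1)$ be the point where $I_1=I_2$, and let $\bar\rho$ be the common value. Put $z_j(x)=\operatorname{sign}(x-\xi_j)\sqrt{I_j(x)}$ and $\kappa=(2p(1-p))^{-1/2}$. Since $-z_1(x^*)=z_2(x^*)=\sqrt{\bar\rho}$, expanding the squares gives, for $y\in[\xi_2,\xi_1]$,

$$\sum_{j\le2}\alpha_jI_j(y)=(\alpha_1+\alpha_2)\bar\rho+2\sqrt{\bar\rho}\int_{x^*}^y(\alpha_2z_2'-\alpha_1z_1')+\sum_{j\le2}\alpha_j\big(z_j(y)-z_j(x^*)\big)^2.\tag{B.1}$$

**Lemma B.2 (The oracle rate).** *We always have $c\delta^2\le\rho^*\le\bar\rho$. For small $\delta$ the following hold, with constants independent of $L$.*

*(a) On $[\xi_2,\xi_1]$, $z_j'=\kappa f_j(1+O(\delta))$ for $j=1,2$. Both $x^*-\xi_2$ and $\xi_1-x^*$ exceed $c\delta$, and*
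$$\bar\rho=(1+o(1))\,\kappa^2\delta^2\big(1/f_1(\xi_1)+1/f_2(\xi_2)\big)^{-2}.$$

*(b) If $k\ge3$ and $\delta\le D$, then $\rho^*\le(1-c\delta^2/D^2)\bar\rho$.*

*(c) If $a\ge a_0$, then $\rho^*/\bar\rho\to1$ as $\delta\to0$. If $\mathbf F$ is also regular, then $\rho^*\ge(1-C\delta^2)\bar\rho$ with $C$ depending on $a_0$, and $\rho^*=\bar\rho$ when $k=2$.*

**Lemma B.3 (Budget spent on inferior systems).** *Let $k\ge3$, fix a sample path of SQD, and put $\omega=\max_{j\ge3}\alpha_{jB}$. Let $P_1,\dots,P_k$ be laws with $\sup_x|P_j(x)-F_j(x)|\le C_1\delta$, and let $S=\tau\sum_i\mathrm{KL}(Q_i,P_{j_i})$. If $\delta\le c_0a$, then*

$$\omega\le C\left(\frac{\gamma\delta^2}{D^2}+\frac{S}{\gamma a^2}\right)+\tau,$$

*where $c_0$ and $C$ depend only on $C_1$ and $M$.*

*Proof of Theorem 2.* Suppose that $\delta\le c_0a$ and that $\log f_1,\log f_2$ are $s$-Hölder with constant $L$, where $s\in\{\beta_*,1/2\}$. We may always take $s=\beta_*$, and we may take $s=1/2$ if $\mathbf F$ is regular. Define

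$$W=\tau\sum_{i=1}^B\mathrm{KL}(Q_i,F_{j_i}).$$

We show that on every sample path ending in a false selection,

$$W\ge\Gamma-C\tau^{2s},\qquad\Gamma=\left\{1+c(\delta/L)^{1/\beta}-C\delta^{4\beta_*}-C\delta^{2s/(1-s)}\right\}\rho^*.\tag{B.2}$$

The constant $\gamma$ is fixed in Step 2, and $c_0$ is chosen after $\gamma$. The other constants do not depend on $\gamma$. We may assume $W\le2\rho^*\le C\delta^2$ and $\tau\le1/(40kK^2)$, since otherwise (B.2) is immediate. We omit the subscript $B$ from final values.

*Step 1. Systems 1 and 2 receive almost the whole budget.* Apply Lemma B.3 with $P_j=F_j$. For small $c_0$ it gives
$$\omega\le Cc_0^2/\gamma+\tau\le1/(20kK^2).$$
When $k=2$, set $\omega=0$.

Call a step *proper* if it is a balance step with $\{b,b'\}=\{1,2\}$. Suppose $j\in\{1,2\}$ is sampled at a step that is not proper. Then $\{b,b'\}$ contains a system with index at least 3, and either (1) or the balance rule gives $\alpha_{jn}\le K\omega$. At a proper step, the sampled system has at most $K$ times the share of the other. Therefore
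$$\alpha_1\le K\max(\alpha_2,\omega)+\tau,\qquad\alpha_2\le K\max(\alpha_1,\omega)+\tau.$$

Since $\alpha_1+\alpha_2\ge0.95$, both shares are at least $0.4/K$, which exceeds $K\omega+\tau$. Thus the last batch of each of these two systems is taken at a proper step. They are also the only two systems eligible for selection.

By convexity of the divergence and Pinsker's inequality, $\sup|G_j-F_j|\le C\delta$ for $j=1,2$. Hence $\hat\xi_j$ is the $p$th quantile of $G_j$ and lies within $C\delta$ of $\xi_j$. Let $x$ be the $p$th quantile of the mixture of $G_1$ and $G_2$ with weights proportional to $\alpha_1$ and $\alpha_2$. False selection means $\hat\xi_1\le\hat\xi_2$, so

$$G_1(x)\ge p\ge G_2(x),\qquad|x-x^*|\le C\delta.\tag{B.3}$$

*Step 2. Decomposition of $W$.* For $j=1,2$, define $\tilde F_j$ by multiplying $f_j$ by $G_j(x)/F_j(x)$ to the left of $x$ and by $(1-G_j(x))/(1-F_j(x))$ to the right. Then $\sup|\tilde f_j-f_j|\le C\delta$. For $j\ge3$ let $\tilde F_j=F_j$. Put
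$$R=\tau\sum_i\mathrm{KL}(Q_i,\tilde F_{j_i}).$$

Let $y$ be the point of $[\xi_2,\xi_1]$ nearest to $x$. Because $\log(\tilde f_j/f_j)$ is constant on each side of $x$,

$$W=\sum_{j\le2}\alpha_j\,\mathrm{kl}(G_j(x),F_j(x))+R\ \ge\ \sum_{j\le2}\alpha_jI_j(y)+R.\tag{B.4}$$

The inequality follows from (B.3), since $\mathrm{kl}$ increases as its arguments move apart.

For $k\ge3$, Lemma B.3 with $P_j=\tilde F_j$ gives
$$(\alpha_1+\alpha_2)\bar\rho\ge(1-C\gamma\delta^2/D^2)\bar\rho-Cc_0^2R/\gamma-C\tau.$$
Fix $\gamma$ so small that the first term is at least $\rho^*$, as Lemma B.2(b) allows. For small $c_0$ we then have

$$(\alpha_1+\alpha_2)\bar\rho\ge\rho^*-R/4-C\tau.\tag{B.5}$$

This also holds for $k=2$, where $\alpha_1+\alpha_2=1$.

*Step 3. The gain from smoothing.* If $x\le(\xi_1+\xi_2)/2$, then $G_1(x)-F_1(x)\ge\underline f\delta/2$. Otherwise $F_2(x)-G_2(x)\ge\underline f\delta/2$. So for some $j\le2$, the step function $\tilde f_j/f_j$ jumps by at least $c\delta$ at $x$.

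Each ratio $q_i/f_j$ has $\|q_i/f_j\|_\beta\le CL$, and so does their average $g_j/f_j$. On $[x-h,x+h]$ this average is therefore within $CLh^\beta$ of a polynomial of degree $r$. A unit step at zero has positive $L^2[-1,1]$ distance from the polynomials of degree $r$. Rescaling gives
$$\|(g_j-\tilde f_j)/f_j\|_2\ge\sqrt h\,(c\delta-CLh^\beta).$$

Take $h$ to be a small multiple of $(\delta/L)^{1/\beta}$. For bounded densities the divergence dominates a multiple of the squared $L^2$ distance, because it dominates the squared Hellinger distance. Hence

$$R\ge\alpha_j\mathrm{KL}(G_j,\tilde F_j)\ge c\delta^2(\delta/L)^{1/\beta}.\tag{B.6}$$

*Step 4. The error in the density estimates.* For $j\le2$ and every $n\ge k$, convexity gives $\alpha_{jn}\|g_{jn}-\tilde f_j\|_2\le C\sqrt R$. The function $g_{jn}-f_j$ is $\beta_*$-Hölder with constant $C$. Comparing its value at a point with its average over an interval of length $h$ containing that point, we obtain for every $h\in(0,1]$

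$$\sup_{[0,1]}\alpha_{jn}|g_{jn}-f_j|\le E:=C\big(\delta+h^{\beta_*}+\sqrt{R/h}\big).\tag{B.7}$$

*Step 5. The error in the final allocation.* Let $A=\alpha_1f_1(x)-\alpha_2f_2(x)$. Let batch $n+1$ be the last one from system 1, and put $u=\alpha_2-\alpha_{2n}$. The function
$$\Psi_n(t)=\sum_{j\le2}\alpha_{jn}(G_{jn}(t)-p)$$
has slope at least $c$ on $[0,1]$. The point $x_n$ minimizes $|\Psi_n|$ there, and $\Psi_B(x)=0$. Therefore

$$c|x-x_n|\le|\Psi_n(x)|\le\tau+\tau\sum_{i>n:\,j_i=2}|Q_i(x)-p|\le\tau+C\delta u+\sqrt{uR}.$$

The last bound uses $|\tilde F_2(x)-p|\le C\delta$, Pinsker's inequality and the Cauchy–Schwarz inequality.

The step is proper, so $\alpha_{1n}g_{1n}(x_n)\le\alpha_{2n}g_{2n}(x_n)$. With (B.7), this yields

$$A\le2E+C|x-x_n|^s+C\tau-\underline fu\le2E+C\tau^s+C(\delta u)^s+C(uR)^{s/2}-\underline fu.$$

Maximize over $u\ge0$, and then repeat the argument with the two systems exchanged. The result is

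$$|A|\le2E+C\big(\tau^s+\delta^{s/(1-s)}+R^{s/(2-s)}\big).\tag{B.8}$$

*Step 6. Proof of (B.2).* Put $\ell=|y-x^*|$. If $y\ne x$, then $y$ is an endpoint of $[\xi_2,\xi_1]$ and $\ell\ge c\delta$. In all cases, therefore, $|x-x^*|\le C\ell$. By Lemma B.2(a), the integrand in (B.1) is at most $C(|A|+\delta+\ell^s)$ in absolute value. Hence

$$\sum_{j\le2}\alpha_jI_j(y)-(\alpha_1+\alpha_2)\bar\rho\ge c\ell^2-C\delta\ell(|A|+\delta+\ell^s)\ge-C\delta^2\big(A^2+\delta^{2s/(1-s)}\big).$$

Combining this with (B.4), (B.5), (B.7) and (B.8) gives

$$W\ge\rho^*+\tfrac34R-C\delta^2\left(\delta^{2s/(1-s)}+h^{2\beta_*}+R/h+R^{2s/(2-s)}\right)-C\tau^{2s}.$$

Choose $h=4C\delta^2$, so that $C\delta^2R/h=R/4$. By Young's inequality,
$$C\delta^2R^{2s/(2-s)}\le R/4+C'\delta^{2+4s/(2-3s)},$$
and $4s/(2-3s)\ge2s/(1-s)$. Thus

$$W\ge\rho^*+R/4-C\delta^2\big(\delta^{2s/(1-s)}+\delta^{4\beta_*}\big)-C\tau^{2s}.$$

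Now (B.6) and $c\delta^2\le\rho^*\le C\delta^2$ give (B.2).

*Step 7. From paths to probabilities.* Apply Lemma B.1 to each batch, conditionally on the earlier ones. This gives $\mathsf E\,e^{mBW}\le\exp(CBm^{1/(1+\beta)})$. Since $mB\ge T(1-\tau)$, Markov's inequality and (B.2) imply

$$\mathsf P(\mathrm{FS}_T)\le\exp\left\{-T\Gamma+CT\tau^{2s}+CTm^{-\beta/(1+\beta)}\right\}.$$

So the exponent is at least $\Gamma$. Taking $s=\beta_*$ proves efficiency, and taking $s=1/2$ proves (b).

For $\beta\ge1/2$ we have $s=\beta_*=1/2$. The remainder is then at most $CT^{7/9}$, and
$$\Gamma\ge\{1+c(\delta/L)^{1/\beta}-C\delta^2\}\rho^*.$$
If $\beta>1/2$, the positive term dominates for small $c_0$. If $\beta=1/2$, it equals $c\delta^2/L^2$ and dominates for small $L$, because $c$ and $C$ do not depend on $L\le1$. This proves (a). □

The proof of Theorem 3 uses two further lemmas. Each law constructed for system $j$ is given the same conditional tail distributions as $F_j$. Divergences are then the same with or without censoring.

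**Lemma B.4 (Smooth tilts).** *Let $F\in\mathcal P$ have $p$th quantile within $d$ of $y\in(1/4,3/4)$. Let $\epsilon\ge0$ and $0<h\le1/8$. If $\epsilon+d\le c$, there is a law $G$ with $p$th quantile $y$ such that $g(y)=(1+\epsilon)f(y)$ and*

$$\sup|\log(g/f)|\le C(\epsilon+d),\qquad\|\log(g/f)\|_\beta\le C(\epsilon+d)h^{-\beta},$$
$$\mathrm{KL}(G,F)\le\mathrm{kl}(p,F(y))+C(\epsilon+d)^2h.$$

*The constants do not depend on $L$.*

**Lemma B.5 (Efficiency determines the allocation at a tie).** *Let $\pi$ be efficient, and let $\mathbf G\in\mathcal P^k$ have quantiles in $(1/4,3/4)$. Suppose two interior laws $G_l,G_{l'}$ share the largest quantile $y$, and the other quantiles are smaller and distinct. Let $w_l+w_{l'}=1$ with $w_lg_l(y)=w_{l'}g_{l'}(y)$. Then every $\mathbf F\in\mathscr F$ whose best system is not $l'$ satisfies*

$$\mathcal E^\pi(\mathbf F)\le w_l\mathrm{KL}(G_l,F_l)+w_{l'}\mathrm{KL}(G_{l'},F_{l'}).$$

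*Proof of Theorem 3.* In this proof the constants may depend on $a_0$ but not on $L$. Fix $y\in[\xi_2,\xi_1]$. Apply Lemma B.4 to $F_1$ with parameter $\epsilon$ and to $F_2$ with parameter $0$, and keep the other systems unchanged. Since $\mathbf F$ is regular, $G_1$ and $G_2$ are interior when $\epsilon+\delta$ is small and

$$C(\epsilon+\delta)h^{-\beta}<L/2.\tag{B.9}$$

Lemma B.5 then gives

$$\mathcal E^\pi(\mathbf F)\le w_1I_1(y)+w_2I_2(y)+C(\epsilon+\delta)^2h,\qquad w_2f_2(y)=(1+\epsilon)w_1f_1(y).\tag{B.10}$$

(a) Take $\epsilon=0$ and $y=x^*$, and let $h$ be a large multiple of $(\delta/L)^{1/\beta}$. Then
$$\mathcal E^\pi(\mathbf F)\le\{1+C(\delta/L)^{1/\beta}\}\bar\rho.$$
The claim follows from Lemma B.2(c) and $\delta^2\le\delta^{1/\beta}$.

(b) Let $C_2\delta\le\epsilon\le\epsilon_0$, with $C_2$ large and $\epsilon_0$ small. Take $y=x^*-\theta\epsilon\delta$ for a small constant $\theta$. Let $\Lambda$ be the larger of the Lipschitz constants of $\log f_1$ and $\log f_2$. On $[y,x^*]$,

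$$w_2z_2'-w_1z_1'=\kappa\epsilon w_1f_1(y)+O(\delta+\Lambda\epsilon\delta)\ge c\epsilon$$

for small $\delta$. By (B.1),
$$w_1I_1(y)+w_2I_2(y)\le\bar\rho-(c\theta-C\theta^2)\epsilon^2\delta^2.$$
Fix $\theta$ so that the bracket is positive, and then take $h$ to be a sufficiently small multiple of $\delta^2$. By (B.10) and Lemma B.2(c), after enlarging $C_2$,

$$\mathcal E^\pi(\mathbf F)\le(1-c\epsilon^2)\rho^*,\tag{B.11}$$

provided (B.9) holds.

Choose $\epsilon=c_3L\delta^{2\beta}$. For $\beta<1/2$, this lies in $[C_2\delta,\epsilon_0]$ when $\delta$ is small. For $\beta=1/2$ the same is true if $L\ge L_1:=C_2/c_3$. In either case a small enough $c_3$ ensures (B.9), and (b) follows. □

*Proof of Theorem 1.* Attainability follows from Theorem 2(a). Conversely, an algorithm that attains the oracle rate is efficient. Configurations of laws $H_y$ with $a\ge1/(4k)$ exist for arbitrarily small $\delta$, and Theorem 3(b) shows that the algorithm falls short of $\rho^*$ on them. □

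*Proof of Proposition A.1.* (a) Choose $l\ge2$ with $\xi_l-\xi_{l+1}=a$, and keep $G_{l+1}=F_{l+1}$. Use Lemma B.4 with $\epsilon=0$ and $h=1/8$ to move the quantile of $F_l$ to $\xi_{l+1}$, at divergence at most $Ca^2$. Replace all other systems by laws $H_y$ with distinct $y\in(1/4,\xi_{l+1})$. Lemma B.5 gives $\mathcal E^\pi(\mathbf F)\le Ca^2$, while $\rho^*\ge c\delta^2$.

(b) Use configurations of laws $H_y$ with $a\ge1/(4k)$. They have $\Lambda=0$, so the range of $\delta$ allowed in the derivation of (B.11) does not depend on $L$. Take $\epsilon=\epsilon_0$. For each small $\delta$, some $L$ satisfies (B.9). An algorithm efficient for all $L$ would thus have $\mathcal E^\pi\le(1-c\epsilon_0^2)\rho^*$ for all small $\delta$, which contradicts efficiency.

(c) Suppose $\pi$ attains the oracle rate. Let $F_j=H_{\xi_j}$ with $\delta$ small. Obtain $G_j$ by rescaling $f_j$ on each side of $x^*$ so that $G_j(x^*)=p$. Then $\mathrm{KL}(G_j,F_j)=\bar\rho$. Step 1 of the proof of Lemma B.5 needs only that the error probability vanish, so it provides a probability vector $v$ satisfying (B.13) for this $\mathbf G$.

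Let $\varphi$ be smooth, even and supported in $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. Perturb $F_1$ to $F_1'$ by moving mass $\theta$ from the upper tail to the lower tail and adding $\epsilon\varphi((t-x^*)/h)$ to its density. For fixed $h$ and small $(\theta,\epsilon)$, the perturbed configuration is regular, so its oracle rate equals $\bar\rho(\theta,\epsilon)$. Hence

$$\Phi(\theta,\epsilon)=v_1\mathrm{KL}(G_1,F_1')+v_2\mathrm{KL}(G_2,F_2)-\bar\rho(\theta,\epsilon)$$

is nonnegative near the origin and vanishes there. It is smooth by the implicit function theorem, so its Hessian at the origin is positive semidefinite.

The entry $\Phi_{\theta\theta}$ does not depend on $h$. The bump leaves $F_1(x^*)$ unchanged, so $\bar\rho(0,\epsilon)$ is constant and $\Phi_{\epsilon\epsilon}=O(h)$. The two perturbations have disjoint supports, so $\Phi_{\theta\epsilon}=-\bar\rho_{\theta\epsilon}$.

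Let $J_1<0<J_2$ be the derivatives of $\mathrm{kl}(p,\cdot)$ at $F_1(x^*)$ and $F_2(x^*)$. Differentiating the equation that defines $x^*$ gives

$$\bar\rho_\theta(0,\epsilon)=\frac{\sigma J_1J_2}{\sigma J_2-(\sigma+\epsilon)J_1}.$$

Thus $\Phi_{\theta\epsilon}$ is nonzero and independent of $h$. The Hessian therefore has negative determinant for small $h$, a contradiction. □

### B.2. Proofs for Auxiliary Lemmas

*Proof of Lemma B.1.* The functions $\phi$ that satisfy (P1) and (P2) in place of $\log f$ form a convex set, compact modulo constants. On this set $\log q$ maximizes
$$m^{-1}\sum_t\phi(X_t)-\log\int e^\phi.$$
The objective is strictly concave modulo constants, so $q$ is unique and continuous in the data. Its derivative at $\log q$ in the direction $\log f-\log q$ is nonpositive, which means
$$\sum_t\log\frac{q(X_t)}{f(X_t)}\ge m\,\mathrm{KL}(Q,F).$$

A bounded $\beta$-Hölder ball on $[0,1]$ has an $\eta$-net in the supremum norm with at most $\exp(C\eta^{-1/\beta})$ elements (van der Vaart and Wellner 1996, Theorem 2.7.1). The two atoms do not change this order. Let $\mathcal N\subset\mathcal P$ be such a net for the log-densities. Then
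$$e^{m\mathrm{KL}(Q,F)}\le e^{m\eta}\sum_{g\in\mathcal N}\prod_t\frac{g(X_t)}{f(X_t)}.$$
Each product has mean one. Taking $\eta=m^{-\beta/(1+\beta)}$ completes the proof. □

*Proof of Lemma B.2.* Evaluating at $x^*$ gives $\rho(\boldsymbol\alpha)\le(\alpha_1+\alpha_2)\bar\rho$. Every $x$ is at least $(\xi_1-\xi_j)/2$ away from $\xi_1$ or from $\xi_j$. Pinsker's inequality therefore gives

$$\inf_x\{\alpha_1I_1(x)+\alpha_jI_j(x)\}\ge c\min(\alpha_1,\alpha_j)(\xi_1-\xi_j)^2.\tag{B.12}$$

Equal allocation now yields $\rho^*\ge c\delta^2$.

(a) The function $\zeta(q)=\operatorname{sign}(q-p)\sqrt{\mathrm{kl}(p,q)}$ is smooth near $p$, with $\zeta'(p)=\kappa$. Since $z_j=\zeta\circ F_j$, the formula for $z_j'$ follows. The other claims follow from
$$\sqrt{\bar\rho}=\int_{\xi_2}^{x^*}z_2'=\int_{x^*}^{\xi_1}z_1'.$$

(b) We have
$$\rho(\boldsymbol\alpha)\le\min\{(1-\alpha_3)\bar\rho,\ \alpha_3I_3(\xi_1)\}\le\frac{\bar\rho}{1+\bar\rho/I_3(\xi_1)}.$$
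Moreover $I_3(\xi_1)\le CD^2$, because $\xi_1-\xi_3\le2D$ and $p\le F_3(\xi_1)\le1-\underline f$.

(c) Give each $j\ge3$ the share $C\delta^2$. Divide the remainder so that $\alpha_1z_1'(x^*)=\alpha_2z_2'(x^*)$. For large $C$, (B.12) shows that the terms of $\rho(\boldsymbol\alpha)$ with $j\ge3$ exceed $\bar\rho$.

For $j=2$ the infimum may be restricted to $y\in[\xi_2,\xi_1]$. The integrand in (B.1) vanishes at $x^*$ and is $\beta_*$-Hölder, so the middle term is $o(\delta^2)$. Hence $\rho^*/\bar\rho\to1$.

If the log-densities are $\Lambda$-Lipschitz, the middle term is at most $C(1+\Lambda)\delta|y-x^*|^2$ in absolute value. For small $\delta$, the last term of (B.1) dominates it. Then $\rho(\boldsymbol\alpha)=(\alpha_1+\alpha_2)\bar\rho$, which gives the remaining claims. □

*Proof of Lemma B.3.* Put $S'=S/\underline f^2$ and $\delta'=C_1\delta/\underline f$. Convexity, Pinsker's inequality and $g_{jn}\ge\underline f$ give
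$$|\hat\xi_{jn}-\xi_j|\le\delta'+\sqrt{S'/\alpha_{jn}}.$$
Choose $c_0$ so that $\delta+\delta'\le a/20$.

Let $\omega_n=\max_{j\ge3}\alpha_{jn}$, so that $\omega_k=\tau$. It suffices to bound $\omega_n$ at a step that samples some $j\ge3$ with $\alpha_{jn}=\omega_n$. We may assume $\omega_n\ge400KS'/a^2$. Then every system with share at least $\omega_n/K$ has estimation error at most $a/10$.

Suppose the step is a check step. By (1), both $b$ and $b'$ have shares greater than $\omega_n$, so $\{b,b'\}=\{1,2\}$. Hence $\hat\xi_{bn}-\hat\xi_{jn}\ge D-a/5\ge D/2$. The right side of (1) is at most $C\gamma(\delta^2+S)$. Thus $\omega_n\le C\gamma(\delta^2+S)/D^2$, which suffices because $a\le D$ and $\gamma\le1$.

Suppose instead that it is a balance step. Both $b$ and $b'$ then have shares at least $\omega_n/K$. Their true quantiles differ by at least $a$, so $\hat\xi_{bn}-\hat\xi_{b'n}\ge0.8a$. Some $l\in\{1,2\}$ lies outside $\{b,b'\}$, and
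$$e:=\xi_l-\hat\xi_{ln}\ge\xi_l-\hat\xi_{jn}\ge0.9a.$$
Consequently
$$\hat\xi_{bn}-\hat\xi_{ln}\le e+\delta+a/10\le2(e-\delta')\le2\sqrt{S'/\alpha_{ln}}.$$
Since (1) fails for $l$, we obtain $4S'\ge\gamma(\omega_n/K)(0.8a)^2$. That is, $\omega_n\le CS/(\gamma a^2)$. □

*Proof of Lemma B.4.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one near zero and is supported in $[-1,1]$. Put $\chi(t)=\chi_0((t-y)/h)$, with $\chi=0$ at the atoms. Let
$$\tilde\lambda_-=\frac{p}{F(y)}-1,\qquad\tilde\lambda_+=\frac{1-p}{1-F(y)}-1.$$
Both are $O(d)$. On the left ($-$) and right ($+$) of $y$, define
$$\tilde f=f(1+\tilde\lambda_\pm),\qquad g=f\{1+\epsilon\chi+(1-\chi)\lambda_\pm\}.$$

Choose $\lambda_\pm$ so that $g$ and $\tilde f$ have equal mass on each side. With integrals taken over that side, this requires
$$(\lambda_\pm-\tilde\lambda_\pm)\int f(1-\chi)=(\tilde\lambda_\pm-\epsilon)\int f\chi.$$
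Hence $|\lambda_\pm-\tilde\lambda_\pm|\le C(\epsilon+d)h$.

As a function of $(t-y)/h$, $\log(g/f)$ and its derivatives up to order $r+1$ are bounded by $C(\epsilon+d)$. This gives the two norm bounds. Finally, $G(y)=p$ implies
$$\mathrm{KL}(G,F)=\mathrm{kl}(p,F(y))+\mathrm{KL}(G,\tilde F),$$
and $\mathrm{KL}(G,\tilde F)\le\int(g-\tilde f)^2/\tilde f\le C(\epsilon+d)^2h$. □

*Proof of Lemma B.5.* We use the following inequality (Kaufmann et al. 2016, Lemma 1). If $N_j$ is the number of samples from system $j$, and the laws in $\mathbf G$ and $\mathbf F$ are mutually absolutely continuous, then every event $U$ determined by the experiment satisfies
$$\sum_j\mathsf E_{\mathbf G}[N_j]\,\mathrm{KL}(G_j,F_j)\ge\mathrm{kl}(\mathsf P_{\mathbf G}(U),\mathsf P_{\mathbf F}(U))\ge\mathsf P_{\mathbf G}(U)\log\frac1{\mathsf P_{\mathbf F}(U)}-\log2.$$
By adding unused samples, we may assume $\sum_jN_j=T$.

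*Step 1.* Obtain $\mathbf G^n$ from $\mathbf G$ by moving mass $1/n$ of system $l'$ from the lower tail to the upper tail. Its best system is $l'$. By efficiency, $\mathsf P_{\mathbf G^n}(\mathrm{FS}_T)\to0$ as $T\to\infty$, for all large $n$.

Let $v^n$ be a limit point of $(\mathsf E_{\mathbf G^n}[N_j]/T)_j$ as $T\to\infty$, and let $v$ be a limit point of $v^n$. Apply the inequality to $\mathbf G^n$, with $U$ the event that $l'$ is selected, and pass to both limits. This gives

$$\mathcal E^\pi(\mathbf F')\le\sum_jv_j\mathrm{KL}(G_j,F_j')\tag{B.13}$$

for every $\mathbf F'\in\mathscr F$ that has the same conditional tails and whose best system is not $l'$.

*Step 2.* Fix $\theta_l,\theta_{l'}>0$ and $h\le1/8$. Use Lemma B.4 with $\epsilon=0$ to move the quantile of $G_l$ up by $t\theta_l/g_l(y)$ and that of $G_{l'}$ down by $t\theta_{l'}/g_{l'}(y)$. Keep the other laws unchanged. For small $t$ the resulting configuration $\mathbf F^t$ lies in $\mathscr F$, and Lemma B.2 gives
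$$\rho^*(\mathbf F^t)=(1+o(1))\kappa^2t^2(w_l\theta_l+w_{l'}\theta_{l'})^2.$$

The likelihood ratios tend to one uniformly as $t\to0$, so the divergences in the two directions are asymptotically equal. Hence, for $j\in\{l,l'\}$,
$$\mathrm{KL}(G_j,F_j^t)\le(\kappa^2+Ch+o(1))t^2\theta_j^2.$$

Apply (B.13) and efficiency to $\mathbf F^t$, and let $t\to0$ and then $h\to0$. We obtain
$$(w_l\theta_l+w_{l'}\theta_{l'})^2\le v_l\theta_l^2+v_{l'}\theta_{l'}^2\qquad\text{for all }\theta_l,\theta_{l'}>0.$$

At $(1,1)$ this forces $v_l+v_{l'}=1$, so the other coordinates of $v$ vanish. The inequality is then an equality at $(1,1)$, and the gradients of its two sides must agree there. Thus $v_l=w_l$ and $v_{l'}=w_{l'}$, and (B.13) gives the claim. □
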